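# Knowledge Transfer in Generative Models When Pre-training Has Seen the Target Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy guarantees for fine-tuned generative models assume that the pre-training and fine-tuning data are independent. For a model trained on a web-scale corpus, this can rarely be checked. We determine what knowledge transfer is worth without this assumption, in the shared embedding framework of Tian and Shen (2024). If $n_s$ source examples and $n_t$ target examples are arbitrarily dependent, the source sample is worth $\sqrt{n_sn_t}$ independent examples. Tempered pre-training attains this rate, and already for linear embeddings no estimator improves on it. If only a pre-trained generator is available, and it may depend on the target sample in any way, the optimal embedding error is the geometric mean of the generator's error and the non-transfer error. It is attained by retraining the embedding on a limited amount of synthetic data. We also obtain the exact minimax rate for Hölder embeddings and decoders, and adapt to an unknown degree of dependence. The upper bounds cover diffusion models and normalizing flows. The usual procedure, which freezes the empirical risk minimizer, can be inconsistent.

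## 1. Introduction

A conditional generative model is often adapted to a new task by freezing a pre-trained embedding of the prompt and fitting a new decoder. Tian and Shen (2024) justify this practice through a shared embedding condition (SEC). Suppose the embedding class has complexity $K$. Learning it from $n_t$ target examples contributes about $K/n_t$ to the squared generation error. Their theory replaces this term by the source error, about $K/n_s$.

The first assumption of that theory is that the source and target data are independent. In practice, a public fine-tuning set may be part of the pre-training corpus, may have been selected from it, or may have been used to tune the model. Such contamination distorts generative benchmarks (Schaeffer et al., 2026) and downstream empirical work (Ludwig et al., 2024). Holding out part of the target sample is no remedy, because the held-out part is contaminated too. This raises two questions. Does transfer retain any guarantee without independence? If so, how should it be done?

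Existing transfer theory does not answer them. The analyses of Tripuraneni et al. (2020) and Cheng et al. (2025) use independent samples. Recent work treats conditional flow matching (Huang and Huang, 2026), minimax use of a black-box predictor (Li and Zhang, 2026), and pre-trained embeddings in econometrics (Shimizu, 2026). Shimizu notes explicitly that his rate requires the embedding to be independent of the downstream sample. We know of no minimax rate for representation transfer under arbitrary dependence.

Our tools come from other areas. Mutual information controls the cost of reusing data (Russo and Zou, 2016; Xu and Raginsky, 2017; see also Dwork et al., 2015). Gibbs estimators retain little information about their sample (Catoni, 2007; Lever et al., 2013; Aminian et al., 2021). Quadratic sample overheads are known in replicable learning (Bun et al., 2023; Hopkins et al., 2024). The closest predecessor of our retraining step is Christiano et al. (2025), who relearn a classifier from its own labels to defend against a single random backdoor trigger. Distillation is also used empirically to protect training data (Shejwalkar and Houmansadr, 2021). The contributions of this paper are the following.

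**1). Dependent samples.** Under arbitrary dependence, transfer achieves the independent-sample rate with $n_s$ replaced by $\sqrt{n_sn_t}$, and this is minimax optimal. In particular, a $K$-dimensional linear embedding can be transferred consistently only if $n_s\gg K^2/n_t$, whereas $n_s\gg K$ suffices under independence. A dependence coefficient interpolates between the two cases. It shows that mere overlap of the samples costs nothing.

**2). Contaminated generators.** Suppose the user has only a pre-trained generator with Hellinger error $\varepsilon$ and knows nothing about its training. The optimal embedding term is $\varepsilon\sqrt{K/n_t}$, which is the geometric mean of $\varepsilon^2$ and $K/n_t$. For embeddings of smoothness $\beta$ on $[0,1]^D$, it is $(\varepsilon^2/n_t)^{2\beta/(4\beta+D)}$. Both statements hold whenever these terms improve on ignoring the generator.

**3). Diffusion models, flows and adaptation.** The upper bounds hold for score matching and for maximum likelihood. A selection rule that uses no held-out target data attains them without knowing the degree of dependence.

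The paper has seven sections. Section 2 sets up the problem. Sections 3 and 4 treat dependent samples and contaminated generators. Section 5 applies the results to diffusion models and flows. Section 6 explains the proof strategy, and Section 7 concludes. All proofs are in the Appendix.

## 2. Generation accuracy and knowledge transfer under dependence

### 2.1 Conditional generation

For $j\in\{s,t\}$, let $Y_j=(X_j,Z_j)\sim P_j$ consist of a response and a prompt. Under the SEC, the law of $X_j$ given $Z_j$ is determined by a task-specific decoder $\theta_j^0$ and a common embedding $h^0$. The decoder may also read task-specific prompt coordinates. We consider only conditional generation. In the unconditional scheme of Tian and Shen, the two stages are fitted separately, so their dependence is harmless.

Let $\Theta_s,\Theta_t,\Theta_h$ be finite classes of decoders and embeddings, such as networks with quantized weights. They need not contain the truth. Put $\Gamma_j=\Theta_j\times\Theta_h$. For a loss $l_j$, the excess risk of $\gamma\in\Gamma_j$ is
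$$
R_j(\gamma)=\mathrm E\{l_j(Y_j;\gamma)-l_j(Y_j;\theta_j^0,h^0)\}\in[0,\infty).
$$
For the negative log-likelihood, $R_j$ is the Kullback–Leibler (KL) divergence. For a diffusion model, it is the integrated squared score error. We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}(P\|Q)$. Both quantities are averaged over the prompt when $P$ and $Q$ are conditional laws.

**Assumption 1 (Transferability).** There are $\delta_t,c_1\ge0$ such that, for every $(\theta_s,h)\in\Gamma_s$,
$$
\min_{\theta_t\in\Theta_t}R_t(\theta_t,h)\le\delta_t+c_1R_s(\theta_s,h).
$$

**Assumption 2 (Bernstein).** There is $v\ge1$ such that, for $j\in\{s,t\}$ and $\gamma,\gamma'\in\Gamma_j$, the variable $W=l_j(Y_j;\gamma)-l_j(Y_j;\gamma')$ satisfies
$$
\log \mathrm E\, e^{\eta(W-\mathrm EW)}\le v\eta^2\{R_j(\gamma)+R_j(\gamma')\},\qquad|\eta|\le1/v.
$$

The transferability assumption of Tian and Shen implies Assumption 1 with $\delta_t=\min_\theta R_t(\theta,h^0)+c_1\min_\theta R_s(\theta,h^0)$. Assumption 2 plays the role of their variance and Bernstein conditions, and Section 5 verifies it.

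Let $\delta_s=\min_{\Gamma_s}R_s$, and define
$$
\varepsilon_t^2=\delta_t+\frac{v\log|\Theta_t|}{n_t},\qquad
\varepsilon_s^2(m)=\delta_s+\frac vm\log\Big(1+\sum_{\gamma\in\Gamma_s}e^{-mR_s(\gamma)/(8v)}\Big).
$$
Here $\varepsilon_t^2$ is the cost of learning the target decoder, and $\varepsilon_s^2(m)$ is the source error from $m$ examples. The latter satisfies
$$
\varepsilon_s^2(m)\le\bar\varepsilon_s^2(m):=\delta_s+v\log(1+|\Gamma_s|)/m .
$$

Throughout, the target sample $\mathcal D_t$ consists of $n_t$ i.i.d. copies of $Y_t$. Given an embedding $\tilde h$, we fine-tune as Tian and Shen do:
$$
\hat\gamma_t=(\hat\theta_t,\tilde h),\qquad
\hat\theta_t=\operatorname*{argmin}_{\theta\in\Theta_t}\sum_{i=1}^{n_t}l_t(Y_t^i;\theta,\tilde h), \tag{1}
$$
with ties broken by a fixed rule.

### 2.2 Two models of dependence

**Dependent samples.** The user has a source sample $\mathcal D_s$ of $n_s\ge n_t$ i.i.d. copies of $Y_s$. The joint law of $(\mathcal D_s,\mathcal D_t)$ is arbitrary. We measure dependence by the strong data processing coefficient (Anantharam et al., 2013). This is the smallest $\rho\in[0,1]$ such that
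$$
I(V;\mathcal D_t)\le\rho^2 I(V;\mathcal D_s) \tag{2}
$$
for every finite-valued $V$ computed from $\mathcal D_s$ and independent randomness. Here $I$ denotes mutual information. Independence gives $\rho=0$, and (2) always holds with $\rho=1$.

**Contaminated generator.** The user has no source data but can sample from a random law $\hat P_s$. Typically, a draw consists of a fresh unlabeled prompt and the pre-trained model's response to it. We assume only that
$$
\mathrm E\,\mathsf H^2(\hat P_s,P_s)\le\varepsilon^2. \tag{3}
$$
The joint law of $(\hat P_s,\mathcal D_t)$ is arbitrary. The generator may even have been built by an adversary who knows $\mathcal D_t$ and the truth.

Table 1 summarizes the results.

**Table 1.** The term added to $\varepsilon_t^2$, when $\delta_s=0$ and the embedding dominates $K=\log|\Gamma_s|$.

| Regime | Embedding term | Upper bound | Lower bound |
|---|---|---|---|
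| Independent or overlapping samples | $K/n_s$ | Theorem 1, Proposition 2 | Theorem 2 |
| Dependence coefficient $\rho$ | $K/n_s+\rho K/\sqrt{n_sn_t}$ | Theorem 1 | Theorem 2, for $K\le n_t$ |
| Arbitrarily dependent samples | $K/\sqrt{n_sn_t}$ | Theorem 1 | Theorem 2 |
| Contaminated generator, $\varepsilon^2\le K/n_t$ | $\varepsilon\sqrt{K/n_t}$ | Theorem 3 | Theorem 4 |

## 3. Dependent samples

### 3.1 Failure of the frozen minimizer

The standard procedure minimizes the empirical source loss and inserts the resulting embedding into (1). Its guarantee does not survive dependence.

**Proposition 1 (Failure of the frozen minimizer).** Let $n_t\to\infty$ with $n_t\le n_s/10$. There are Gaussian models that satisfy Assumptions 1–2 with
$$
c_1=1,\quad \delta_s=\delta_t=0,\quad v=O(1),\quad |\Theta_t|=2,\quad \log|\Gamma_s|=O(n_t\log n_s),
$$
and dependent samples from them, with the following property. With probability tending to one, the standard procedure has $R_s\le2n_s^{-2}$ and $R_t\ge1$, while its fitted conditional law is exactly correct at every prompt in $\mathcal D_t$.

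In this example, the target prompts are the hardest prompts of the source sample, and their responses are drawn afresh. On every part of $\mathcal D_t$, the faulty model has the same validation loss as the truth.

### 3.2 Transfer via tempered pre-training

Given source-type observations $y=(y^1,\dots,y^N)$ and a number $0<m\le N$, define a distribution on $\Gamma_s$ by
$$
\nu_y(\gamma)\ \propto\ \exp\Big\{-\frac{m}{2vN}\sum_{i=1}^Nl_s(y^i;\gamma)\Big\}. \tag{4}
$$
Tempered pre-training takes $y=\mathcal D_s$, draws $(\tilde\theta_s,\tilde h)$ from $\nu_y$ using fresh randomness, and applies (1). It uses all $n_s$ examples but gives them the total weight of $m$.

**Theorem 1 (Transfer under dependent samples).** Under Assumptions 1–2 and (2), for every $m\in[n_t,n_s]$,
$$
\mathrm ER_t(\hat\gamma_t)\le4\varepsilon_t^2+384(1+c_1)\Big(1+\frac{\rho^2m^2}{n_sn_t}\Big)\varepsilon_s^2(m).
$$
In particular, $\mathrm ER_t(\hat\gamma_t)\le4\varepsilon_t^2+768(1+c_1)\,\varepsilon_s^2(m_\rho)$ for the choice
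$$
m_\rho=\min\{n_s,\ \sqrt{n_sn_t}/\rho\}.
$$

The choice $m=\sqrt{n_sn_t}$ requires no assumption on the joint law. In the example of Proposition 1, it gives risk $O(1/n_t+\sqrt{n_t/n_s}\,\log n_s)$.

**Proposition 2 (Overlap and curation).** Let $S$ be a uniformly random set of $k$ source indices, independent of $\mathcal D_s$. If $\mathcal D_t$ is a function of $S$, $(Y_s^i)_{i\in S}$ and independent randomness, then $\rho^2\le k/n_s$.

**Overlap is free.** Suppose some units contribute one example to each sample, and different units are independent. Shuffling $\mathcal D_s$ does not change (4), so Proposition 2 applies with $k\le n_t$. Then $m_\rho=n_s$, as under independence. If instead the target sample is curated from a random pool of $k>n_t$ source examples, the effective sample size is at least $n_s\sqrt{n_t/k}$.

### 3.3 Lower bound

Consider the simplest instance of the SEC:
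$$
Z_j\sim N(0,I_K),\qquad X_s=w^\top Z_s+e_s,\qquad X_t=a\,w^\top Z_t+e_t. \tag{5}
$$
Here $\|w\|\le1$, $a\in\{-1,1\}$, and each $e_j$ is standard normal and independent of $Z_j$. Given the embedding $w^\top z$, only one bit of the target law remains unknown.

Let $\mathfrak M_\rho=\inf_{\hat P}\sup \mathrm E\,\mathsf H^2(\hat P,P_t)$. The infimum is over all randomized estimators that see both samples. The supremum is over $(w,a)$ and all joint laws of the samples that satisfy (2).

**Theorem 2 (Minimax rate under dependent samples).** If $\rho=1$, or if $K\le n_t$, then
$$
\mathfrak M_\rho\asymp\min\Big\{1,\ \frac1{n_t}+\frac K{n_s}+\frac{\rho K}{\sqrt{n_sn_t}}\Big\},
$$
with universal constants. The same rate holds for the KL divergence.

**Why $\sqrt{n_sn_t}$ appears.** The sign $a$ is learned from the correlation between the source and target estimates of $w$. Each coordinate of these estimates has noise of order $n_s^{-1/2}$ and $n_t^{-1/2}$, respectively. Correlated noise can therefore cancel a signal of squared size $(n_sn_t)^{-1/2}$ per coordinate. A similar confounding causes overlap bias in two-sample Mendelian randomization (Burgess et al., 2016). Theorem 1 shows that no other form of dependence does more harm.

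## 4. Contaminated generators

### 4.1 Transfer via synthetic retraining

A user cannot temper a model that has already been trained. A generative model, however, can supply a new source sample. Draw $y=(y^1,\dots,y^m)$ i.i.d. from $\hat P_s$. Then draw $(\tilde\theta_s,\tilde h)$ from (4) with $N=m$, and apply (1). The original embedding is discarded.

**Theorem 3 (Transfer from a contaminated generator).** Suppose Assumptions 1–2 and (3) hold, and $|l_s(y;\gamma)-l_s(y;\gamma')|\le v$ for all $y$ and all $\gamma,\gamma'\in\Gamma_s$. Then, for every integer $m\ge n_t$,
$$
\mathrm ER_t(\hat\gamma_t)\le4\varepsilon_t^2+24c_1\varepsilon_s^2(m)+96(1+c_1)\,v\,\frac{m\varepsilon^2}{n_t}.
$$

**How much synthetic data to use.** More synthetic examples improve the embedding, but each may pass on about $\varepsilon^2$ nats of information about $\mathcal D_t$. If $\varepsilon_s^2(m)\asymp K/m$ and $\varepsilon^2\le K/n_t$, the best choice is $m\asymp\sqrt{Kn_t}/\varepsilon$, and the last two terms have order $\varepsilon\sqrt{K/n_t}$. For $\varepsilon^2\asymp K/n_s$, this is again $m\asymp\sqrt{n_sn_t}$.

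### 4.2 Lower bound and exact nonparametric rate

Both tasks now use a known prompt law $\mu$, and $h^0$ lies in a class $\mathcal H$ of maps into $[-1,1]^{d_h}$. The source decoder $p_s$ is known. For a constant $\kappa\ge1$, it satisfies
$$
\Big|\log\frac{p_s(x|u)}{p_s(x|u')}\Big|\le\kappa,\qquad
\kappa^{-1}\|u-u'\|\le\mathsf H\{p_s(\cdot|u),p_s(\cdot|u')\}\le\kappa\|u-u'\|. \tag{6}
$$
An example is $p_s(x|u)=\prod_k\{1+\tfrac12u_k\cos(2\pi x_k)\}$ on the unit cube.

The target decoder is an unknown conditional density $f(x|u)\ge1/2$ on $[0,1]^{d_x}$. As a function of $(x,u)$, it has Hölder smoothness $r\ge1$ and norm at most $B$, where $B>1$. Let $\mathfrak M(\varepsilon)$ be the minimax value of $\mathrm E\,\mathsf H^2(\hat P,P_t)$ over $h^0$, $f$ and all generators that satisfy (3). Estimators have full access to $\hat P_s$ and $\mathcal D_t$.

**Theorem 4 (Lower bound for contaminated generators).** Let $\phi_1,\dots,\phi_K$ be orthonormal in $L_2(\mu)$. Suppose $\mathcal H$ contains $(\sum_kw_k\phi_k,0,\dots,0)$ whenever $\max_k|w_k|\le\Delta_0/\sqrt K$. Then
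$$
\mathfrak M(\varepsilon)\ge c\min\Big\{\Delta_0^2,\ \frac K{n_t},\ \varepsilon\sqrt{\frac K{n_t}}\Big\},
$$
where $c>0$ depends only on $\kappa,r,B,d_x,d_h$.

**Theorem 5 (Exact rate for smooth embeddings).** Let $\mu$ be uniform on $[0,1]^D$ with $D\ge d_h$, and let $\mathcal H$ be a Hölder ball of smoothness $\beta>0$. Uniformly in $n_t\ge1$ and $\varepsilon\in(0,1]$,
$$
\mathfrak M(\varepsilon)\asymp n_t^{-\frac{2r}{2r+d_x+d_h}}
+\min\Big\{n_t^{-\frac{2\beta}{2\beta+D}},\ \Big(\frac{\varepsilon^2}{n_t}\Big)^{\frac{2\beta}{4\beta+D}}\Big\}.
$$
The same rate holds for the KL divergence.

**Transfer versus non-transfer.** The first entry of the minimum is the non-transfer cost of the embedding. For an independent generator, the second entry would be $\varepsilon^2$. In both cases, the second entry is smaller exactly when $\varepsilon<n_t^{-\beta/(2\beta+D)}$. Contamination therefore leaves the threshold for positive transfer unchanged. Beyond the threshold, it reduces the exponent of $\varepsilon^2$ from $1$ to $2\beta/(4\beta+D)$.

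### 4.3 Unknown degree of dependence

The best $m$ depends on $\rho$ or $\varepsilon$, and Proposition 1 shows that validation on $\mathcal D_t$ is unreliable. We instead compare the fitted generators with each other, following Lepski's principle.

Let $P_\gamma$ be the conditional law generated by $\gamma\in\Gamma_t$. Suppose a known pseudometric $\mathsf d$ satisfies $\mathsf d^2(P_\gamma,P_t)\le R_t(\gamma)+\delta_t$. For likelihood models with a known prompt law, one can take $\mathsf d=\mathsf H$. Suppose also that $v,c_1,\delta_t,\delta_s$ are known, or replace them throughout by known upper bounds.

For $k=0,\dots,\bar k$, fit $\hat P_k$ with $m_k=2^kn_t$. In the setting of Section 3, require $m_{\bar k}\le n_s$. Put $q_k^2=5\varepsilon_t^2+24c_1\bar\varepsilon_s^2(m_k)$ and
$$
\hat k=\operatorname*{argmin}_k\,(T_k+q_k),\qquad T_k=\max_{k'\le k}\{\mathsf d(\hat P_k,\hat P_{k'})-2q_{k'}\}_+ .
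$$

**Theorem 6 (Adaptation).** In the setting of Theorem 1 or Theorem 3, let $U(m)$ be that theorem's bound with $\bar\varepsilon_s$ in place of $\varepsilon_s$. For a universal constant $C$,
$$
\mathrm E\,\mathsf d^2(\hat P_{\hat k},P_t)\le C\Big\{\inf_{n_t\le m\le2m_{\bar k}}U(m)+\frac{(1+c_1)v(\bar k+1)}{n_t}\Big\}.
$$

Take $\bar k=\lfloor\log_2(n_s/n_t)\rfloor$. Up to the last term, one estimator then has effective sample size $n_s$ under independence and $\sqrt{n_sn_t}$ under arbitrary dependence.

## 5. Diffusion models and normalizing flows

A conditional diffusion model is trained with the loss
$$
l(x,z;\theta,h)=\int_{\underline\tau}^{\overline\tau}\mathrm E_\xi\big\|\theta(\mu_\tau x+\sigma_\tau\xi,h(z),\tau)+\xi/\sigma_\tau\big\|^2d\tau,
$$
where $\xi\sim N(0,I_{d_x})$, $\mu_\tau=e^{-\tau}$ and $\sigma_\tau^2=1-e^{-2\tau}$. A conditional flow is trained with its negative log-likelihood.

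**Lemma 1 (Loss conditions).** For any data distribution, Assumption 2 and the boundedness condition of Theorem 3 hold in the following cases.

(i) For score networks with $\|\theta(\cdot,\cdot,\tau)\|\le\mathbb B/\sigma_\tau$, they hold for every $v\ge32(\mathbb B^2+d_x)\int_{\underline\tau}^{\overline\tau}\sigma_\tau^{-2}d\tau$.

(ii) For likelihood models whose log-densities differ by at most $\mathbb B$, they hold for every $v\ge12(2+\mathbb B)^2$.

In the next result, $\lesssim$ hides polylogarithmic factors.

**Corollary 1 (Generation rates).** Let $h^0\in\Theta_h$ and $K_h=\log|\Theta_h|$. Suppose that, for $j\in\{s,t\}$ and every $N_j\ge2$, there are decoder classes as in Lemma 1 with
$$
v\lesssim1,\qquad\log|\Theta_j|\lesssim N_j,\qquad\min_\theta R_j(\theta,h^0)\lesssim N_j^{-2\alpha_j}.
$$
Suppose Assumption 1 holds with $c_1=O(1)$ and $\delta_t\lesssim N_t^{-2\alpha_t}+N_s^{-2\alpha_s}$. Then tempered pre-training and synthetic retraining achieve, respectively,
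$$
\mathrm ER_t\lesssim n_t^{-\frac{2\alpha_t}{2\alpha_t+1}}+m_\rho^{-\frac{2\alpha_s}{2\alpha_s+1}}+\frac{K_h}{m_\rho},
$$
$$
\mathrm ER_t\lesssim n_t^{-\frac{2\alpha_t}{2\alpha_t+1}}+\varepsilon^2+\Big(\frac{\varepsilon^2}{n_t}\Big)^{\frac{2\alpha_s}{4\alpha_s+1}}+\varepsilon\sqrt{\frac{K_h}{n_t}}.
$$

**Connection to Tian and Shen (2024).** Their diffusion theory assumes conditional densities of the form $e^{-c\|x\|^2/2}f_j(x,u)$, where $f_j$ has Hölder smoothness $r_j$ and is bounded below. Under this assumption, suitable ReLU score classes exist with $\alpha_j=r_j/(d_{x_j}+d_{h_j})$; see Appendix A.4. The first bound is then their squared rate with $n_s$ replaced by $m_\rho$. For flows, $R_t$ is the KL divergence itself, and the corollary applies to any flow class with the stated approximation rate.

## 6. Core proof strategy

The proofs have three main steps.

**Charging dependence by one divergence.** We compare the joint law of the embedding and the target sample with an ideal law under which they are independent. Under the ideal law, the risk has exponential tails on the scale $1/n_t$. A KL divergence of $J$ between the two laws therefore costs only about $J/n_t$.

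**Limiting what the embedding remembers.** An empirical risk minimizer can retain $K$ nats about its sample. Tempering reduces this to about $Km/n_s$. Synthetic retraining reduces the information about the generator to $4m\varepsilon^2$. The second bound needs care, because (3) allows a rare synthetic example to encode all of $\mathcal D_t$. We use the fact that one example has bounded influence on (4).

**Erasing the target data from the pre-trained model.** For the lower bounds, we place a concentrated prior on the embedding. A transport inequality moves its posterior given $\mathcal D_t$ back to the prior at small cost. The transported embedding is still accurate, but it is independent of $\mathcal D_t$ under the prior, so it cannot reveal the sign of the decoder. Theorem 2 also requires realizing such an embedding through an exactly i.i.d. source sample.

### 6.1 Risk control under dependence

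Fix $n_t\le m\le N$. Let $\bar\nu=\mathrm E\nu_y$ be the average of (4) over $y\sim P_s^{\otimes N}$.

**Theorem 7 (Risk control).** Let $\tilde\gamma=(\tilde\theta_s,\tilde h)$ be any random element of $\Gamma_s$. Put
$$
J=\mathrm{KL}\big(\mathrm{Law}(\tilde\gamma,\mathcal D_t)\,\big\|\,\bar\nu\otimes P_t^{\otimes n_t}\big),\qquad
b_m=4\varepsilon_t^2+24c_1\varepsilon_s^2(m),\qquad A=24(1+c_1)v.
$$
Under Assumptions 1–2, the estimator (1) satisfies
$$
\mathrm ER_t(\hat\gamma_t)\le b_m+\frac{AJ}{n_t},\qquad
\mathrm E\{R_t(\hat\gamma_t)-b_m\}_+\le\frac{A(J+1)}{n_t}.
$$

## 7. Conclusion

Knowledge transfer survives arbitrary dependence between pre-training and fine-tuning, provided that the embedding is tempered or retrained. For an embedding of fixed complexity, the resulting error is the geometric mean of the transfer and non-transfer errors.

The results have three limitations. First, like global empirical risk minimization, sampling from (4) is a statistical procedure with no running-time guarantee. Second, Theorem 2 concerns linear embeddings and leaves open intermediate $\rho$ when $K>n_t$. Third, the lower bounds use embeddings of small norm, so a signal-strength assumption may permit faster rates.

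## Appendix A. Proofs

The standard facts (F1)–(F6) are stated in Section A.5.

### A.1 Proofs for Section 6

Let $\lambda=m/(2vN)\le1/(2v)$, let $\gamma^*$ minimize $R_s$, and put $\bar L(\gamma)=\sum_{i\le N}\{l_s(y^i;\gamma)-l_s(y^i;\gamma^*)\}$. Then $\nu_y(\gamma)\propto e^{-\lambda\bar L(\gamma)}$.

**Lemma 2.** We have $\sum_\gamma\bar\nu(\gamma)e^{mR_s(\gamma)/(8v)}\le e^{m\varepsilon_s^2(m)/v}$. Consequently, $\bar R:=\sum_\gamma\bar\nu(\gamma)R_s(\gamma)\le8\varepsilon_s^2(m)$.

*Proof.* Since $\bar L(\gamma^*)=0$, we have $\nu_y(\gamma)\le e^{-\lambda\bar L(\gamma)}$. Assumption 2 and $v\lambda\le1/2$ give
$$
\bar\nu(\gamma)\le\exp\big[-\lambda N\{R_s(\gamma)-\delta_s\}+Nv\lambda^2\{R_s(\gamma)+\delta_s\}\big]
\le\exp\Big\{\frac{3m\delta_s}{4v}-\frac{mR_s(\gamma)}{4v}\Big\}.
$$
Multiply by $e^{mR_s(\gamma)/(8v)}$ and sum. The second claim follows from Jensen's inequality. ∎

*Proof of Theorem 7.* Fix $h$, let $\theta^*$ minimize $R_t(\cdot,h)$, and write $L_t$ for the summed target loss. Assumption 2 with $\eta=-1/(2v)$ gives, for each $\theta$,
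$$
\mathrm E\exp\Big[-\frac{L_t(\theta,h)-L_t(\theta^*,h)}{2v}+\frac{n_t}{4v}\{R_t(\theta,h)-3R_t(\theta^*,h)\}\Big]\le1.
$$
At the empirical minimizer $\hat\theta_t(h)$, the first term in the exponent is nonnegative. Summing over $\theta$ shows that $S(h)=R_t(\hat\theta_t(h),h)-3R_t(\theta^*,h)$ satisfies
$$
\mathrm E\,e^{n_tS(h)/(4v)}\le|\Theta_t|. \tag{7}
$$
By Assumption 1, $R_t(\hat\gamma_t)\le S(\tilde h)+3\delta_t+3c_1R_s(\tilde\gamma)$.

Let $\mathrm E_0$ denote expectation under $\bar\nu\otimes P_t^{\otimes n_t}$, and put $\eta_0=n_t/A$. Then $\eta_0\le n_t/(4v)$ and $3c_1\eta_0\le m/(8v)$. Apply (7) conditionally on $\tilde\gamma$, and then Lemma 2, using Jensen's inequality each time. This gives
$$
\mathrm E_0\,e^{\eta_0R_t(\hat\gamma_t)}\le\exp\Big[\eta_0\Big\{\frac{4v\log|\Theta_t|}{n_t}+3\delta_t+24c_1\varepsilon_s^2(m)\Big\}\Big]\le e^{\eta_0b_m}.
$$
It follows that $\mathrm E_0\exp[\eta_0\{R_t(\hat\gamma_t)-b_m\}_+]\le2$. Both claims now follow from (F1). ∎

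### A.2 Proofs for Section 3

The next lemma is a variance-sensitive form of the localization argument of Catoni (2007). Its first step is the identity of Aminian et al. (2021).

**Lemma 3.** If $y\sim P_s^{\otimes N}$ and $\tilde\gamma\sim\nu_y$, then $I(\tilde\gamma;y)\le16m^2\varepsilon_s^2(m)/(vN)$.

*Proof.* Write $I=I(\tilde\gamma;y)<\infty$ and $G=N(\bar R-\delta_s)-\mathrm E\bar L(\tilde\gamma)$. Since $\mathrm E\nu_y=\bar\nu$,
$$
I\le\mathrm E\{\mathrm{KL}(\nu_y\|\bar\nu)+\mathrm{KL}(\bar\nu\|\nu_y)\}
=\mathrm E\sum_\gamma\{\nu_y(\gamma)-\bar\nu(\gamma)\}\log\nu_y(\gamma)=\lambda G.
$$
Consider the function
$$
F(\gamma,y)=2\lambda\big[N\{R_s(\gamma)-\delta_s\}-\bar L(\gamma)\big]-4Nv\lambda^2\{R_s(\gamma)+\delta_s\}.
$$
Assumption 2 with $\eta=-2\lambda$ gives $\mathrm Ee^F\le1$ when $\gamma$ and $y$ are independent. By (F1), $2\lambda G\le I+4Nv\lambda^2(\bar R+\delta_s)$. Combining the two inequalities and using $\delta_s\le\bar R$ yields $I\le8Nv\lambda^2\bar R=2m^2\bar R/(vN)$. Now apply Lemma 2. ∎

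*Proof of Theorem 1.* Take $N=n_s$. The marginal law of $\tilde\gamma$ is $\bar\nu$, so $J=I(\tilde\gamma;\mathcal D_t)$. By (2) and Lemma 3,
$$
J\le\frac{16\rho^2m^2\varepsilon_s^2(m)}{vn_s}. \tag{8}
$$
Insert this into Theorem 7. ∎

*Proof of Proposition 2.* For a set $S$ of indices, let $g(S)=I(V;Y_s^S)$. Data processing gives $I(V;\mathcal D_t)\le\mathrm Eg(S)$. For $i\notin S$, independence of the source examples gives
$$
g(S\cup\{i\})-g(S)=I(V,Y_s^S;Y_s^i),
$$
which is nondecreasing in $S$. Add the indices in a uniformly random order. The $n_s$ expected increments of $g$ are then nondecreasing, and they sum to $I(V;\mathcal D_s)$. The first $k$ of them sum to at most $(k/n_s)I(V;\mathcal D_s)$. ∎

**Assumption 2 in Gaussian models.** Let $X=g^0(Z)+e$ and $l=\{X-g(Z)\}^2/2$. With $b=(g-g^0)(Z)$, we have $R=\mathrm Eb^2/2$ and $W=(b^2-b'^2)/2-e(b-b')$. In both models below, either $|b|\le2$, or $b$ is centered normal with variance at most 4. In either case, $\mathrm E|b|^k\le(C\sqrt k)^k\mathrm Eb^2$ for $k\ge2$. Hence $\mathrm E|W-\mathrm EW|^k\le(C'k)^k(R+R')$. Expanding the exponential gives Assumption 2 with a universal $v$.

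*Proof of Proposition 1.* Let the prompts be uniform on $\{1,\dots,M\}$, where $M=n_s^3$. Let $\Theta_h$ consist of the maps $h_S=1-2\cdot\mathbf 1_S$ with $|S|\le n_t$. The source and target laws are $N(h(z),1)$ and $N(ah(z),1)$, with $a\in\{-1,1\}$. The truth is $h^0\equiv1$ and $a=1$. Since $R_t(1,h)=R_s(h)$, the stated assumptions hold.

For each prompt, sum the source responses observed there. Let $S^*$ consist of the $n_t$ prompts with the smallest sums, with ties broken at random. By symmetry, $S^*$ is a uniformly random set of that size.

To generate the target prompts, independently draw the pattern of ties of an i.i.d. uniform sample of size $n_t$. Assign distinct elements of $S^*$, in random order, to the classes of this pattern. The resulting prompts are i.i.d. uniform and lie in $S^*$. Draw their responses independently from $N(1,1)$.

With probability tending to one, the source prompts are distinct and at least $n_t$ source responses are negative, because $\Pr\{N(1,1)<0\}>0.15$. The source minimizer is then $h_{S^*}$, which has $R_s=2n_t/M$. With probability tending to one, the target responses also have a positive sum, so fine-tuning selects $\hat a=-1$. The fitted mean equals $1$ on $S^*$ and $-1$ elsewhere. Hence $R_t=2(1-n_t/M)$. ∎

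*Proof of Theorem 2.*

**Upper bound.** If $K\ge m_\rho$, output $N(0,1)$, whose KL risk is at most $1/2$. Otherwise, let $\Theta_h$ be a maximal $\Delta$-separated subset of the unit ball, where $\Delta^2=K/m_\rho$. Assumption 1 holds with $c_1=1$ and $\delta_t=0$, and $\delta_s\le\Delta^2/2$. At most $(2k+1)^K$ points of $\Theta_h$ lie within $k\Delta$ of $w$. Therefore
$$
\sum_\gamma e^{-m_\rho R_s(\gamma)/(8v)}\le\Big\{\sum_{k\ge1}(2k+1)e^{-(k-1)^2/(16v)}\Big\}^K .
$$
So $\varepsilon_s^2(m_\rho)\le CK/m_\rho$, and Theorem 1 gives the upper bound.

**Reduction.** Let $P_g$ denote the conditional law $N(g^\top z,1)$. For $g,g'$ in the unit ball,
$$
\mathsf H^2(P_g,P_{g'})=2-2(1+\|g-g'\|^2/4)^{-1/2}\ge\|g-g'\|^2/8 .
$$
Project any estimator onto this family in Hellinger distance. It then suffices to bound $\mathrm E\|\hat g-aw\|^2$ from below for estimators with $\|\hat g\|\le1$.

Independent samples already give two terms. The two-point method, with $\|w\|^2=c/n_t$ and $a=\pm1$, gives order $1/n_t$. Assouad's lemma, with $a=1$ and at most $2n_s$ observations, gives order $\min(1,K/n_s)$ (Tsybakov, 2009, Chapter 2). It remains to obtain order $\min(1,\rho K/\sqrt{n_sn_t})$.

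Let $\Phi_j$ be the $n_j\times K$ matrix of prompts and $\mathbf X_j$ the vector of responses. Below, $c$ is a small universal constant.

**The case $K\le n_t$.** Assume $\rho>0$, and put $\omega^2=c\rho/\sqrt{n_sn_t}$. Draw $\Phi_s$ and $\Phi_t$ independently. By (F4), the event $\mathcal E=\{\|\Phi_j\|\le4\sqrt{n_j},\ j=s,t\}$ has probability at least $0.7$.

Given the prompts, let the noise vectors $\mathbf e_s,\mathbf e_t$ be jointly normal, each with identity covariance. Off $\mathcal E$, make them independent. On $\mathcal E$, set
$$
\operatorname{Cov}(\mathbf e_s,\mathbf e_t)=-a\omega^2\Phi_s\Phi_t^\top .
$$
This matrix has norm at most $16c\rho\le\rho$, so the construction is valid. Each sample is exactly i.i.d. from (5).

To check (2), fix $(w,a)$. Then $\Phi_t$ is independent of $(V,\mathcal D_s)$, and $\mathbf e_t$ is independent of $(\Phi_s,\Phi_t)$. By (F3),
$$
I(V;\mathcal D_t)\le I(V;\mathbf e_t\mid\Phi_s,\Phi_t)\le\rho^2I(V;\mathbf e_s\mid\Phi_s,\Phi_t)\le\rho^2I(V;\mathcal D_s).
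$$

Now let $w\sim N(0,\omega^2I_K)$, let $a$ be a uniform sign, and condition on prompts in $\mathcal E$. Given $a$, the cross-covariance of $\mathbf X_s$ and $\mathbf X_t$ vanishes. They are therefore independent, with laws $N(0,I+\omega^2\Phi_j\Phi_j^\top)$. In particular, $a$ is independent of the data.

Put $M_j=\omega^2\Phi_j^\top(I+\omega^2\Phi_j\Phi_j^\top)^{-1}$. Then
$$
\mathrm E(aw\mid\text{data},a)=aM_s\mathbf X_s+M_t\mathbf X_t,\qquad\text{so}\qquad\mathrm E(aw\mid\text{data})=M_t\mathbf X_t .
$$
The Bayes risk is thus the same as with no source sample:
$$
\operatorname{tr}(\omega^{-2}I+\Phi_t^\top\Phi_t)^{-1}\ge K/(\omega^{-2}+16n_t)\ge K\omega^2/2 .
$$
The event $\|w\|>1$ contributes at most $4\mathrm E\|w\|^4\le12(K\omega^2)^2\le12cK\omega^2$ to the risk of $\hat g$. The worst-case risk over the unit ball is therefore at least $(0.35-12c)K\omega^2$, as required.

**The case $\rho=1$.** We may assume $K_0\le K\le n_s$ for a large universal $K_0$. Otherwise, the two terms from independent samples suffice. Put $\Delta^2=c\min(1,K/\sqrt{n_sn_t})$ and $\sigma^2=1/(16n_s)$. We construct the experiments for $a=1$ and $a=-1$ on one probability space.

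*Step 1: one target sample with two explanations.* Let $u$ be uniform on the unit sphere, and draw $\mathcal D_t$ from $P_{\Delta u}$. Comparison with $P_0$ gives $I(u;\mathcal D_t)\le n_t\Delta^2/2$. Let $\pi$ be the posterior of $u$.

The uniform law is symmetric. So (F2) and the triangle inequality provide $u^+,u^-$ such that, given $\mathcal D_t$, both $u^+$ and $-u^-$ have law $\pi$, and their angle $\alpha=\angle(u^+,u^-)$ satisfies
$$
\mathrm E\alpha^2\le\frac{8\,I(u;\mathcal D_t)}{K-2}\le\frac{8n_t\Delta^2}K .
$$
For each sign $a$, the vector $u^a$ is uniform. Given $u^a$, the sample $\mathcal D_t$ follows (5) with parameters $(\Delta u^a,a)$.

*Step 2: one source statistic for both.* Independently draw $\xi\sim N(0,I_K)$. Let $\ell$ be the length of $\Delta e_1+\sigma\xi$, and let $\vartheta$ be its angle with the first basis vector $e_1$. With probability at least $0.9$, we have $\|\xi\|\le2\sqrt K$ and $\|(\xi_2,\dots,\xi_K)\|\ge\sqrt K/2$. On that event,
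$$
\sin\vartheta\ge\tfrac16\min(1,\sigma\sqrt K/\Delta).
$$
The choice of $\Delta$ gives $n_t\Delta^2/K\le\min(c,16c^2\sigma^2K/\Delta^2)$. By Markov's inequality, the event $\mathcal A=\{\alpha\le\sin\vartheta\}$ has probability at least $0.8$ when $c$ is small.

On $\mathcal A$, some unit vector makes angle exactly $\vartheta$ with both $u^+$ and $u^-$. To construct it, multiply their unit bisector by $\cos\vartheta/\cos(\alpha/2)\in[-1,1]$ and add a vector orthogonal to both. Let $y^+=y^-$ be this unit vector. Off $\mathcal A$, choose each $y^a$ separately at angle $\vartheta$ from $u^a$.

Apply one independent Haar rotation to $u^\pm$, $y^\pm$ and the target prompts. The law of $(u^a,\mathcal D_t)$ does not change. The pair $(u^a,\ell y^a)$ is now rotation invariant, with length and angle $(\ell,\vartheta)$. Hence, given $u^a$,
$$
\ell y^a\sim N(\Delta u^a,\sigma^2I_K).
$$

*Step 3: the source sample.* Independently draw $\Phi_s$ and $\zeta\sim N(0,I_{n_s})$. By (F4), $\sigma\|\Phi_s\|\le1$ with probability at least $0.85$. In that case, set
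$$
\mathbf X_s^a=\Phi_s\,\ell y^a+(I-\sigma^2\Phi_s\Phi_s^\top)^{1/2}\zeta .
$$
Otherwise, set $\mathbf X_s^a=\Delta\Phi_su^a+\zeta$. Given $(u^a,\Phi_s)$, this vector has law $N(\Delta\Phi_su^a,I)$. So, conditionally on $u^a$, both samples are i.i.d. from (5) with parameters $(\Delta u^a,a)$.

With probability at least $0.65$, the two experiments produce identical data and $\alpha\le1$. Their target vectors $\Delta u^+$ and $-\Delta u^-$ are then at distance $2\Delta\cos(\alpha/2)\ge\Delta$. Every estimator therefore has average risk at least $\Delta^2/8$ in one of the two experiments. ∎

### A.3 Proofs for Section 4

**Lemma 4.** Suppose $\psi(y^1,\dots,y^m)$ changes by at most 1 when one argument changes. Then, for all laws $P$ and $Q$,
$$
\mathrm E_{Q^{\otimes m}}\psi\le\log\mathrm E_{P^{\otimes m}}e^\psi+4m\,\mathsf H^2(P,Q).
$$

*Proof.* First let $m=1$. Subtract a constant so that $\mathrm E_Pe^\psi=1$. Then $|\psi|\le1$, and hence $e^\psi-1\ge\psi+\psi^2/3$. Let $p,q$ be densities with respect to a common measure, and put $b=\sqrt q-\sqrt p$. Since $q-p=b^2+2b\sqrt p$,
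$$
\mathrm E_Q\psi=\int\{q\psi-p(e^\psi-1)\}\le\int\{b^2\psi+2b\sqrt p\,\psi-p\psi^2/3\}\le4\int b^2 .
$$
For general $m$, apply this inequality to the first argument. The function $\log\int e^{\psi}\,dP(y^1)$ again changes by at most 1 in each remaining argument, so induction completes the proof. ∎

*Proof of Theorem 3.* Take $N=m$. Changing one example alters the exponent in (4) by a function of $\gamma$ whose oscillation is at most 1. Each $\nu_y(\gamma)$ therefore changes by a factor in $[e^{-1},e]$, as in the exponential mechanism of McSherry and Talwar (2007).

For a fixed law $Q$, let $\nu^Q=\mathrm E_{y\sim Q^{\otimes m}}\nu_y$. The function $\psi(y)=\log\sum_\gamma\nu_y(\gamma)\nu^Q(\gamma)/\bar\nu(\gamma)$ satisfies the hypothesis of Lemma 4, and $\mathrm E_{P_s^{\otimes m}}e^\psi=1$. Jensen's inequality and Lemma 4 give
$$
\mathrm{KL}(\nu^Q\|\bar\nu)\le\mathrm E_{Q^{\otimes m}}\psi\le4m\,\mathsf H^2(Q,P_s).
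$$
Given $(\hat P_s,\mathcal D_t)$, the draw $\tilde\gamma$ has law $\nu^{\hat P_s}$. Convexity of the KL divergence and (3) yield
$$
J\le\mathrm E\,\mathrm{KL}(\nu^{\hat P_s}\|\bar\nu)\le4m\varepsilon^2. \tag{9}
$$
Insert this into Theorem 7. ∎

*Proof of Theorem 4.* We identify an embedding with its first coordinate and write $\|\cdot\|$ for the $L_2(\mu)$ norm. For a small $c>0$, put $\Delta^2=c\min\{\Delta_0^2,K/n_t,\varepsilon\sqrt{K/n_t}\}$. For $\xi\in\mathbb R^K$, define
$$
h_\xi=\frac\Delta{\sqrt K}\sum_k\operatorname{clip}(\xi_k)\phi_k\in\mathcal H,
$$
where clip denotes projection onto $[-1,1]$. The map $\xi\mapsto h_\xi$ is odd and $(\Delta/\sqrt K)$-Lipschitz, and $\|h_\xi\|\le\Delta$.

For $a=\pm1$, let $f_a(x|u)=1+ac_0u_1\cos(2\pi x_1)$. These are admissible decoders when $c_0\le1/2$ is small. The pairs $(h,f_+)$ and $(-h,f_-)$ define the same target law, which we call $P_h$.

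*Step 1: transport.* Draw $\xi\sim N(0,I_K)$, set $h=h_\xi$, and draw $\mathcal D_t$ from $P_h$. Comparison with $P_0$, using $\mathrm{KL}\le\chi^2$, gives $I(\xi;\mathcal D_t)\le n_t\Delta^2/2$. Apply (F2) to the posterior of $\xi$. This gives $\xi'\sim N(0,I_K)$, independent of $\mathcal D_t$, with $\mathrm E|\xi-\xi'|^2\le n_t\Delta^2$. The embedding $h'=h_{\xi'}$ satisfies
$$
\mathrm E\|h-h'\|^2\le n_t\Delta^4/K,\qquad(\mathcal D_t,h')\overset d=(\mathcal D_t,-h'). \tag{10}
$$
Let $\mathcal A=\{\|h-h'\|\le\min(\varepsilon/\kappa,\Delta/8)\}$. For small $c$, Markov's inequality gives $\Pr(\mathcal A^c)\le\max(c^2\kappa^2,64c)\le1/10$.

The ratio $\|h'\|^2/\Delta^2$ lies in $[0,1]$ and has mean $\mathrm E\min(\xi_1^2,1)>1/2$. Hence $\Pr(\|h'\|\ge\Delta/2)\ge1/3$.

*Step 2: two experiments.* In experiment $a$, the truth is $(ah,f_a)$. The generator uses the decoder $p_s$ with embedding $ah'$ on $\mathcal A$, and with embedding $ah$ off $\mathcal A$. By (6), its Hellinger error is always at most $\varepsilon$. So, conditionally on $h$, each experiment is admissible.

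Given an estimate $\hat P$, define $\hat g(z)=(2/c_0)\int\cos(2\pi x_1)\hat P(dx|z)$. Then $\|\hat g-h\|\le(4/c_0)\mathsf H(\hat P,P_h)$. Write $\hat g[b]$ for this function when the estimator receives $\mathcal D_t$ and the generator with embedding $b$. Let
$$
\mathcal B_a=\{\|\hat g[ah']-h'\|\ge\Delta/2\}.
$$
By (10), $\Pr(\mathcal B_-)=\Pr(\|\hat g[h']+h'\|\ge\Delta/2)$. If $\|h'\|\ge\Delta/2$, then at least one of the two norms $\|\hat g[h']\pm h'\|$ is at least $\Delta/2$. Hence $\Pr(\mathcal B_+)+\Pr(\mathcal B_-)\ge1/3$.

For some $a$, therefore, $\Pr(\mathcal A\cap\mathcal B_a)\ge1/6-1/10$. On this event, the estimate in experiment $a$ satisfies $\|\hat g-h\|\ge3\Delta/8$. Its risk is thus at least a constant multiple of $\Delta^2$. ∎

*Proof of Theorem 5.* Let $\Delta_t^2$ and $\Delta^2$ denote the two summands of the claimed rate, and put $K=\Delta^{-D/\beta}$.

**Upper bound.** Let $\Theta_h$ be a sup-norm $\Delta$-net of $\mathcal H$, and let $\Theta_t$ be a sup-norm $\Delta_t$-net of the decoder class. Take both nets inside their classes. By (F6), $\log|\Theta_h|\le CK$ and $\log|\Theta_t|\le Cn_t\Delta_t^2$. Use the negative log-likelihood for both tasks. Lemma 1(ii) applies with a constant $v$.

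By (6) and $\mathsf H^2\le\mathrm{KL}\le\chi^2$, we have $R_s(h)\asymp\|h-h^0\|^2$. The true target decoder is Lipschitz, and all decoders are at least $1/2$. Hence $\min_\theta R_t(\theta,h)\le C(\Delta_t^2+\|h-h^0\|^2)$. So Assumption 1 holds with $\delta_t\le C\Delta_t^2$, and $\delta_s\le C\Delta^2$.

Suppose the second entry attains the minimum that defines $\Delta^2$. Then $K/\Delta^2\ge n_t$ and $K\varepsilon^2/n_t=\Delta^4$. Theorem 3 with $m=\lceil K/\Delta^2\rceil$ gives KL risk at most $C(\Delta_t^2+\Delta^2)$.

Otherwise, $K/n_t=\Delta^2$. Ignore the generator and minimize the target loss over all of $\Gamma_t$. The proof of (7), with $\Gamma_t$ in place of $\Theta_t$, bounds the risk by $3\min R_t+4v\log|\Gamma_t|/n_t\le C(\Delta_t^2+\Delta^2)$.

**Lower bound.** Divide $[0,1]^D$ into $k^D$ equal cubes, where $k=\lceil\Delta^{-1/\beta}\rceil$. Place an $L_2$-normalized copy of a fixed smooth bump in each cube. These functions satisfy the hypothesis of Theorem 4 with $\Delta_0=ck^{-\beta}\asymp\Delta$. The definition of $\Delta$ gives $\Delta^2\le K/n_t$ and $\Delta^2\le\varepsilon\sqrt{K/n_t}$. Since $k^D\ge K$, Theorem 4 yields $\mathfrak M(\varepsilon)\ge c\Delta^2$.

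Finally, fix $h^0(z)=c(z_1,\dots,z_{d_h})$ and $\hat P_s=P_s$. What remains is Hölder conditional density estimation in dimension $d_x+d_h$ with a uniform design. Perturb $f\equiv1$ by disjoint bumps of width $b=n_t^{-1/(2r+d_x+d_h)}$ and height $cb^r$, each with zero integral in $x$. The standard Assouad argument gives $\mathfrak M(\varepsilon)\ge c\Delta_t^2$ (Tsybakov, 2009, Chapter 2). ∎

*Proof of Theorem 6.* Fix $k^*\le\bar k$. Put $d_k=\mathsf d(\hat P_k,P_t)$ and $\zeta=\max_{k\le k^*}(d_k-q_k)_+$. Since $q_k$ is nonincreasing, $T_{k^*}\le2\zeta$. Hence $T_{\hat k}+q_{\hat k}\le2\zeta+q_{k^*}$.

If $\hat k\le k^*$, then $d_{\hat k}\le q_{\hat k}+\zeta$. If $\hat k>k^*$, then $d_{\hat k}\le T_{\hat k}+2q_{k^*}+d_{k^*}$. In both cases, $d_{\hat k}\le3\zeta+4q_{k^*}$.

We have $(d_k-q_k)_+^2\le(d_k^2-q_k^2)_+\le(R_t-b_{m_k})_+$, where $R_t$ is the risk of the $k$th fit. The second bound of Theorem 7 therefore gives
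$$
\mathrm Ed_{\hat k}^2\le32q_{k^*}^2+\frac{18A}{n_t}\sum_{k\le k^*}(J_k+1).
$$
Bound $J_k$ by (9), or by (8) with $\bar\varepsilon_s$ in place of $\varepsilon_s$. Each bound at least doubles when $m$ doubles, so its sum is at most twice its last term. Given $m$, choose $k^*$ with $m_{k^*}\le m\le2m_{k^*}$, and use $\bar\varepsilon_s^2(m_{k^*})\le2\bar\varepsilon_s^2(m)$. ∎

### A.4 Proofs for Section 5

*Proof of Lemma 1.* Write $R,R'$ for the excess risks of $\gamma,\gamma'$. It suffices to find $b$ with $|W|\le b$ and $\mathrm EW^2\le b(R+R')$. Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so Assumption 2 then holds for every $v\ge2b$.

(i) Every loss lies in $[0,\bar l]$, where $\bar l=2(\mathbb B^2+d_x)\int_{\underline\tau}^{\overline\tau}\sigma_\tau^{-2}d\tau$. For a fixed observation, let $|\cdot|_*$ be the $L_2$ norm over $(\tau,\xi)$, and let $s_\gamma$ be the score defined by $\gamma$. The Cauchy–Schwarz inequality gives $W^2\le4\bar l\,|s_\gamma-s_{\gamma'}|_*^2$. By the denoising identity (Vincent, 2011), $R=\mathrm E|s_\gamma-s^0|_*^2$, where $s^0$ is the true score. Thus $\mathrm EW^2\le8\bar l(R+R')$, and we take $b=8\bar l$.

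(ii) Let $p^0,p,p'$ be the true density and the two model densities, so that $W=\log(p'/p)$. We use
$$
p^0\le2p+2(\sqrt{p^0}-\sqrt p)^2,\qquad|W|\le(2+\mathbb B)\,|1-e^{W/2}| .
$$
These inequalities give
$$
\mathrm EW^2\le2(2+\mathbb B)^2\mathsf H^2(p,p')+2\mathbb B^2\mathsf H^2(p^0,p)\le6(2+\mathbb B)^2(R+R').
$$
We take $b=6(2+\mathbb B)^2$. ∎

*Proof of Corollary 1.* Take $N_t\asymp n_t^{1/(2\alpha_t+1)}$ and $N_s\asymp m^{1/(2\alpha_s+1)}$. Then $\varepsilon_s^2(m)\lesssim m^{-2\alpha_s/(2\alpha_s+1)}+K_h/m$. For the first bound, apply Theorem 1 with $m=m_\rho$. For the second, apply Theorem 3 with
$$
m=\Big\lceil\max\big\{n_t,\ (n_t/\varepsilon^2)^{\frac{2\alpha_s+1}{4\alpha_s+1}},\ \sqrt{K_hn_t}/\varepsilon\big\}\Big\rceil .
$$
∎

**Finite score classes.** Start from the networks in (F5). For any fixed $C$, rounding their weights to polylogarithmically many bits changes the output by at most $N^{-C}(1+\|x\|)$. Next, project the output onto the ball of radius $\mathbb B/\sigma_\tau$, with $\mathbb B=O(\sqrt{\log N})$ chosen so that this ball contains the original output. The projection does not increase the rounding error.

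The resulting class has logarithmic cardinality $\lesssim N$. Since $\int_{\underline\tau}^{\overline\tau}\sigma_\tau^{-2}d\tau=O(\log N)$, its approximation error is $\lesssim N^{-2r/(d_x+d_h)}$, and Lemma 1 gives $v=O(\log^2N)$.

### A.5 Auxiliary results

**(F1) Donsker–Varadhan inequality.** $\mathrm E_QF\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^F$.

**(F2) Transport inequalities.** For the standard normal law $P$ on $\mathbb R^K$, $W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)$ (Talagrand, 1996). For the uniform law $P$ on the unit sphere of $\mathbb R^K$ with geodesic distance and $K\ge3$, $W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)/(K-2)$ (Otto and Villani, 2000). Optimal couplings can be chosen measurably in $Q$ (Villani, 2009, Corollary 5.22).

**(F3) Gaussian data processing.** Let $\mathbf e,\mathbf e'$ be jointly normal, with identity covariances and a cross-covariance of norm at most $\rho$. If $V-\mathbf e-\mathbf e'$ is a Markov chain, then $I(V;\mathbf e')\le\rho^2I(V;\mathbf e)$. This follows from entropy decay for the Ornstein–Uhlenbeck semigroup (Gross, 1975) and data processing.

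**(F4) Gaussian matrices.** An $n\times K$ standard normal matrix has norm greater than $\sqrt n+\sqrt K+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F5) Score approximation** (Fu et al., 2024, Theorem 3.4). Let $p(x|u)=e^{-c\|x\|^2/2}f(x,u)$, where $f$ is bounded below by a positive constant and has finite Hölder-$r$ norm on $\mathbb R^{d_x}\times[0,1]^{d_h}$. Let $\underline\tau=N^{-C}$ and $\overline\tau=C\log N$. For large $N$, some ReLU network has squared $L_2(p_\tau(\cdot|u))$ score error
$$
O\big(\sigma_\tau^{-2}N^{-2r/(d_x+d_h)}\log^{r+1}N\big)
$$
for all $u$ and all $\tau\in[\underline\tau,\overline\tau]$. The network has depth $O(\log^4N)$, width $O(N\log^7N)$, and $O(N\log^9N)$ nonzero weights of size $e^{O(\log^4N)}$. Its output is $O(\sqrt{\log N}/\sigma_\tau)$.

**(F6) Hölder entropy** (Kolmogorov and Tikhomirov, 1959). A Hölder ball of smoothness $r$ on a $d$-dimensional cube has sup-norm $\Delta$-entropy $O(\Delta^{-d/r})$.
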